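# The Cost of Noise in Inverse Multiobjective Optimization with Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse multiobjective optimization infers the criteria of a population from its efficient decisions, without observing anyone's preference weights. The parameter consistency theorem of Dong and Zeng (2018) assumes noise-free decisions. We quantify what noise costs. We consider $p\ge2$ strongly convex polynomial objectives of degree at most $r+1$ in $n\ge\max\{p,3\}$ variables, with unknown linear terms and inactive constraints. The weights have an unknown positive density, and the decisions carry Gaussian noise of known level $\sigma\ge1$. For generic objectives, the local minimax error from $N$ observations lies between constant multiples of $\min\{1,\sigma^{pr}/\sqrt N\}$ and $\min\{1,\sigma^{(2p-1)r}/\sqrt N\}$. For $p\ge3$, both exponents occur. The larger one occurs, for a suitable density, in every generic instance with $n\le 2p-3$ and in some instance for every $n$. The smaller one occurs, for an open dense set of densities, in every generic instance with $n\ge4p$. For two generic quadratics the exponent is always $3$. Thus $p$ quadratic objectives can require order $\sigma^{4p-2}$ observations, even in an identifiable and bijective problem with one unknown scalar.

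**Key words:** inverse optimization; multiobjective optimization; minimax lower bounds; method of moments; determinantal varieties

## 1. Introduction

A firm that observes its customers' trade-offs would like to learn the criteria behind them. Customers weigh the criteria differently, their weights are not recorded, and their decisions are measured with error. Dong and Zeng (2018) formulate this task as an inverse multiobjective optimization problem (IMOP). With noisy data, they prove that their estimator asymptotically minimizes a prediction risk. They also prove that it recovers the true parameter of an identifiable problem (their Theorem 5) and the weights of a bijective one (their Theorem 6). These last two results assume that there is no noise.

We ask how far parameter recovery can be extended to noisy data by any estimator. With one objective, averaging removes noise of level $\sigma$ after order $\sigma^2$ observations. With several objectives, a change in the parameter can be masked by a change in the distribution of preferences.

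For example, consider two quadratic objectives with gradients $g_l(x)=Q_lx-\theta_l$, where the $Q_l$ are known. The two gradients are parallel at every efficient decision, so $\mathbb E[g_1\wedge g_2]=0$. This equation links $\theta$ to the mean and covariance of the decisions. It remains true if we add to $\theta_1$ any multiple of $\mathbb E[g_2]$. We will see that, for generic objectives, a small change in preferences then restores the mean and covariance exactly. The learner must turn to third moments, and estimating these takes order $\sigma^6$ observations. With $p$ quadratic objectives the same effect can reach the moments of order $2p-1$.

### 1.1. Literature Review

Keshavarz et al. (2011) and Aswani et al. (2018) infer a single objective from many noisy decisions. Chan et al. (2014) infer the weights of known objectives. The IMOP model has distributionally robust and online versions (Dong and Zeng 2020, Dong et al. 2020). Gebken and Peitz (2021) fit objectives to decisions that come with their multipliers. To our knowledge, the optimal dependence of parameter recovery on the noise level has not been determined for this model.

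The closest statistical work fits polynomial equations to noisy points by debiasing moments (Kukush et al. 2004, Usevich and Markovsky 2016, González-Sanz et al. 2025). It gives consistency and root-$N$ rates under a fixed noise law. Our estimator uses the same debiasing. In our setting those methods use moments up to order $2pr$. We show that order $(2p-1)r$ suffices, and that in general no estimator has a smaller power of $\sigma$ in its error.

The principle that matched moments force high powers of $\sigma$ comes from work on mixtures and multireference alignment (Cai and Low 2011, Perry et al. 2019, Bandeira et al. 2020, Wu and Yang 2020). The new step here is to find how many moments an unknown preference distribution can match. For this we use classical results on determinantal ideals (Bruns and Vetter 1988) and the geometric technique of Kempf, Lascoux and Weyman (Weyman 2003). Hamada et al. (2020) previously used transversality to study strongly convex Pareto sets.

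### 1.2. Contributions

All results concern the model of Section 2: strongly convex polynomial objectives of degree at most $r+1$, unknown linear terms, inactive constraints and Gaussian noise of known level. The *noise exponent* is $m$ when the local minimax error has order $\min\{1,\sigma^m/\sqrt N\}$.

*(i) A lower bound for every generic instance.* For every positive continuous preference density, the exponent is at least $pr$. A moment estimator shows that it is at most $(2p-1)r$ (Theorem 1).

*(ii) Exact exponents.* Both ends of this range are attained (Theorems 2 and 3).

| Dimensions | Instances | Preference densities | Exponent |
|---|---|---|---|
| $p=2$, $r=1$, $n\ge3$ | generic | all | $3$ |
| $3\le p\le n\le2p-3$ | generic | some | $(2p-1)r$ |
| $3\le p\le n$ | some | some | $(2p-1)r$ |
| $p\ge5$, $n\ge2p$, or $p\in\{3,4\}$, $n\ge4p$ | generic | an open dense set | $pr$ |

*(iii) The cost of detecting one more objective.* Let $3\le p\le n\le2p-3$ and let generic objectives be fully known. Testing whether the population weighs two of them separately, or only through their sum, takes order $\sigma^{4(p-1)r}$ observations in the worst case (Theorem 4).

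### 1.3. Organization

Section 2 sets up the model. Section 3 proves the general bounds, and Section 4 proves that they are attained. Section 5 concludes. The lemmas are proved in the Appendix.

### 1.4. Notation

We write $[p]=\{1,\dots,p\}$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The weight simplex is $\mathscr W=\{w\in\mathbb R^p_+:\mathbf 1^Tw=1\}$, with vertices $e_1,\dots,e_p$ and uniform probability measure $dw$. The space of real polynomials in $x\in\mathbb R^n$ of degree at most $m$ is $\mathcal P_m$. Constants $c,C>0$ never depend on $N$ or $\sigma$.

## 2. Inference from Noisy Efficient Decisions

### 2.1. Decision Making Problem with Polynomial Objectives

Fix $p\ge2$, $r\ge1$, $n\ge\max\{p,3\}$ and a compact convex set $X\subset\mathbb R^n$. The decision making problem is

$$\min_{x\in X}\ \{f_1(x,\theta),\dots,f_p(x,\theta)\},\qquad f_l(x,\theta)=h_l(x)-\theta_l^Tx.\tag{DMP}$$

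The polynomials $h_l\in\mathcal P_{r+1}$ are known, and $\theta=(\theta_1,\dots,\theta_p)\in\mathbb R^{n\times p}$ is unknown. The case $r=1$ is that of quadratic objectives with known Hessians. An *instance* is a pair $(h,\theta^0)$. We assume the following throughout.

**Assumption 1.** Each $h_l$ has a positive definite Hessian on $X$, and the efficient set $E=X_E(\theta^0)$ lies in the interior of $X$.

This is an open condition on the instance. Let $S(w,\theta)$ minimize $\sum_lw_lf_l(\cdot,\theta)$ over $X$, so that $X_E(\theta)=S(\mathscr W,\theta)$. By the implicit function theorem, $S$ is analytic near $\mathscr W\times\{\theta^0\}$. We abbreviate $S(w)=S(w,\theta^0)$.

A statement holds for *generic* instances if it holds outside a proper algebraic subset of the space of coefficients of $(h,\theta^0)$. The excluded set has measure zero.

As in Dong and Zeng (2018), DMP is *identifiable* at $\theta\in\Theta$ if $X_E(\theta)\not\subseteq X_E(\theta')$ for every other $\theta'\in\Theta$. Under Assumption 1, their *bijectivity* at $\theta^0$ means that $S$ is injective on $\mathscr W$.

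### 2.2. Observations and the Noise Exponent

The learner observes

$$y_i=S(w_i,\theta)+\sigma\xi_i,\qquad i\in[N].$$

The weights $w_i$ have density $\rho$, the $\xi_i$ are standard Gaussian vectors, and all are independent. The learner knows $\sigma$ but not $\rho$. A *preference density* is a continuous, strictly positive probability density on $\mathscr W$. Given a preference density $\rho_0$ and $\delta>0$, put

$$\mathcal R(N,\sigma)=\inf_{\hat\theta}\ \sup\big\{\mathbb E|\hat\theta-\theta|:\ |\theta-\theta^0|\le\delta,\ \|\rho-\rho_0\|_\infty\le\delta\big\}.$$

**Definition 1 (noise exponent).** The exponent at $\rho_0$ is *at least* $m$ if, for every sufficiently small $\delta$, there is $c>0$ such that
$$\mathcal R(N,\sigma)\ge c\min\{1,\sigma^m/\sqrt N\}\qquad\text{for all }N\ge1,\ \sigma\ge1.$$
It is *at most* $m$ if the corresponding upper bound holds, and it *equals* $m$ if both hold.

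With exponent $m$, a small error $\varepsilon$ takes order $\sigma^{2m}/\varepsilon^2$ observations. The estimator is allowed to know $\theta^0$ and $\rho_0$, so our lower bounds also hold for any larger model.

### 2.3. Equations of the Efficient Set

Let $G(x,\theta)$ be the $n\times p$ matrix with columns $g_l=\nabla h_l(x)-\theta_l$. Put

$$F(x,\theta)=g_1\wedge\dots\wedge g_p .$$

The coordinates $F_I$ of $F$ are the determinants of the $p\times p$ submatrices $G_I$ with row set $I$. They have degree at most $pr$. The optimality condition $G(S(w,\theta),\theta)w=0$ gives

$$F(S(w,\theta),\theta)=0.\tag{1}$$

Let $G'$ be the matrix with columns $g_1+g_2,g_3,\dots,g_p$ at $\theta^0$, and let $F'$ be the wedge product of these columns. It has degree at most $(p-1)r$ and vanishes on

$$Z=S(\mathscr W'),\qquad \mathscr W'=\{w\in\mathscr W:w_1=w_2\}.$$

The set $Z\subset E$ is the efficient set of the $p-1$ objectives $f_1+f_2,f_3,\dots,f_p$.

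Homogenize by setting $\tilde G(x_0,x)=x_0^rG(x/x_0,\theta^0)$, and define $\tilde G'$ likewise. In complex projective space $\mathbb P^n$, let

$$V=\{\operatorname{rank}\tilde G\le p-1\},\qquad V'=\{\operatorname{rank}\tilde G'\le p-2\}\subset V .$$

**Lemma 1.** *A generic instance has the following properties.*

*(a) For each $k$, the locus in $\mathbb P^n$ where $\tilde G$ has rank $k$ is empty or smooth of codimension $(n-k)(p-k)$. The variety $V$ is irreducible of dimension $p-1$. If $p\ge3$, then $V'$ is irreducible of dimension $p-2$.*

*(b) For all $w$ near $e_p$, the matrix $G(S(w),\theta^0)$ has rank $p-1$ and $S$ is an immersion at $w$.*

*(c) Every polynomial in $\mathcal P_m$ that vanishes on $E$ is a linear combination of the $F_I(x,\theta^0)x^\alpha$ with $|\alpha|\le m-pr$. In particular, no nonzero polynomial of degree less than $pr$ vanishes on $E$.*

*(d) For each $I$, the $p^2$ cofactors of $G_I(\cdot,\theta^0)$ are linearly independent polynomials.*

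## 3. Bounds on the Noise Exponent

### 3.1. An Estimator Based on Moments

Let $D(x)$ be the derivative of $F(x,\cdot)$ at $\theta^0$:

$$D(x)\Delta=-\sum_{l\in[p]}g_1\wedge\dots\wedge g_{l-1}\wedge\Delta_l\wedge g_{l+1}\wedge\dots\wedge g_p,\qquad\Delta\in\mathbb R^{n\times p}.$$

Call an instance *nondegenerate* if $D(\cdot)\Delta$ vanishes on $E$ only for $\Delta=0$. For a continuous function $\rho$ on $\mathscr W$, write $D_\rho=\int D(S(w))\rho(w)\,dw$.

**Proposition 1.** *For a nondegenerate instance and small $\delta$, DMP is identifiable at every point of $\Theta=\{\theta:|\theta-\theta^0|\le\delta\}$. The exponent is at most $(2p-1)r$ at every preference density $\rho_0$. It is at most $pr$ if $D_{\rho_0}$ is injective.*

*Proof.* By (1), uniformly for $w\in\mathscr W$ and $\theta,\theta'\in\Theta$,

$$F(S(w,\theta),\theta')=\big(D(S(w))+O(\delta)\big)(\theta'-\theta).\tag{2}$$

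For small $\delta$, nondegeneracy therefore gives

$$\int|F(S(w,\theta),\theta')|^2\,dw\ge c|\theta'-\theta|^2.\tag{3}$$

Since $F(\cdot,\theta')$ vanishes on $X_E(\theta')$, this proves identifiability.

Let $\nu$ be the law of $S(w,\theta)$ under the true density $\rho$. Define a linear functional on polynomials by

$$\hat L(x^\alpha)=\frac1N\sum_{i\in[N]}\prod_{j\in[n]}\sigma^{\alpha_j}\mathrm{He}_{\alpha_j}(y_{ij}/\sigma),\tag{4}$$

where $\mathrm{He}_k$ is the monic Hermite polynomial for the standard Gaussian law. It is unbiased for $\int x^\alpha d\nu$. Each summand is a homogeneous polynomial of degree $|\alpha|$ in $(y_i,\sigma)$, so the variance is at most $C\sigma^{2|\alpha|}/N$.

For an integer $k\ge0$, put

$$\Psi(\theta')=\Big(\int F_I(x,\theta')x^\alpha\,d\nu\Big)_{I,\ |\alpha|\le k}.$$

Define $\hat\Psi$ in the same way with $\hat L$ in place of the integral, and let $\hat\theta$ minimize $|\hat\Psi|$ over $\Theta$. Since $\Psi(\theta)=0$,

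$$\mathbb E|\Psi(\hat\theta)|\le2\,\mathbb E\sup_\Theta|\hat\Psi-\Psi|\le C\sigma^{pr+k}/\sqrt N .$$

The error is also at most $2\delta$. It remains to show that $|\Psi(\theta')|\ge c|\theta'-\theta|$ for a suitable $k$.

Take $k=(p-1)r$. Every term of $F(\cdot,\theta')-F(\cdot,\theta)$ has at least one constant column. This difference therefore has degree at most $k$ and coefficients of size $O(|\theta'-\theta|)$. Using (3), the positivity of $\rho_0$ and (1), we obtain

$$c|\theta'-\theta|^2\le\int\big\langle F(x,\theta'),\,F(x,\theta')-F(x,\theta)\big\rangle\,d\nu\le C|\theta'-\theta|\,|\Psi(\theta')|.$$

If $D_{\rho_0}$ is injective, take $k=0$ instead. Then (2) gives $\Psi(\theta')=(D_{\rho_0}+O(\delta))(\theta'-\theta)$, which yields the same conclusion. ∎

**Remark 1.** For $\sigma<1$ the same proof gives error $O(N^{-1/2})$. For nondegenerate instances, local parameter recovery thus extends to Gaussian noise of every known level. The estimator needs no sampled weights.

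### 3.2. Lower Bounds from Matching Moments

Let $B=\max\{1,\operatorname{diam}X\}$, and let $\gamma_\sigma$ be the law of the noise. We use a standard estimate (compare Bandeira et al. 2020 and Wu and Yang 2020).

**Lemma 2.** *Let $\nu,\nu'$ be probability measures on $X$ with equal moments up to order $m$, and let $b$ be the mean of $\nu$. Suppose that $|\int(x-b)^{\otimes k}d(\nu'-\nu)|\le\eta(2B)^k$ for all $k$; this always holds with $\eta=2$. Then, for $\sigma\ge1$,*
$$\chi^2(\nu'*\gamma_\sigma\,\|\,\nu*\gamma_\sigma)\le e^{5B^2}\eta^2\sigma^{-2m-2}.$$

The next result says that the equations (1) are the only local obstacle to matching moments.

**Proposition 2.** *Take a generic instance and a preference density $\rho_0$, and let $\nu_0$ be the law of $S(w)$ under $\rho_0$. Let $\Delta\ne0$ and $\theta^t=\theta^0+t\Delta$. Suppose that*

$$\int F(x,\theta^t)x^\alpha\,d\nu_0=0\qquad\text{for all }t\text{ and all }|\alpha|\le m-pr.\tag{5}$$

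*Then the exponent at $\rho_0$ is at least $m+1$, even if $\theta$ is known to lie on the line $\{\theta^t\}$.*

*Proof.* Choose $R_1=1,R_2,\dots,R_q\in\mathcal P_m$ whose restrictions to $E$ form a basis of $\mathcal P_m|_E$. By Lemma 1(c), the polynomials

$$R_1,\dots,R_q\quad\text{and}\quad F_I(x,\theta^t)x^\alpha\ \ (|\alpha|\le m-pr)\tag{6}$$

span $\mathcal P_m$ at $t=0$. Hence they span it for all small $t$.

Put $u_t(w)=(R_j(S(w,\theta^t)))_{j\le q}$. The matrix $\Gamma_t=\int u_tu_t^Tdw$ is invertible for small $t$, so we can define

$$\rho_t=\rho_0+u_t^T\,\Gamma_t^{-1}\int(u_0-u_t)\rho_0\,dw .$$

Then $\|\rho_t-\rho_0\|_\infty\le C|t|$ and $\int u_t\rho_t\,dw=\int u_0\rho_0\,dw$. Since $R_1=1$, the function $\rho_t$ is a preference density for small $t$.

Let $\nu_t$ be the law of $S(w,\theta^t)$ under $\rho_t$. The measures $\nu_t$ and $\nu_0$ give the same integral to each $R_j$. By (1) and (5), both give integral zero to the other polynomials in (6). Their moments therefore agree up to order $m$.

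Both $S(\cdot,\theta^t)$ and $\rho_t$ change uniformly by $O(|t|)$. The $k$th moment tensor about the mean of $\nu_0$ thus changes by at most $C|t|(k+1)B^k$, and Lemma 2 applies with $\eta=C|t|$.

Take $t=c\min\{1,\sigma^{m+1}/\sqrt N\}$ with $c$ small. Then $(\theta^t,\rho_t)$ lies in the $\delta$-neighborhood, and the divergence per observation is at most $1/(2N)$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point bound gives expected error at least $t|\Delta|/4$ under one of them. ∎

**Theorem 1 (range of the exponent).** *A generic instance is nondegenerate, and at every preference density its exponent is at least $pr$ and at most $(2p-1)r$. The lower bound holds along every line through $\theta^0$.*

*Proof.* Condition (5) is empty for $m=pr-1$, which gives the lower bound.

Suppose that $D(\cdot)\Delta$ vanishes on $E$. Its degree is less than $pr$, so it is the zero polynomial by Lemma 1(c). Its $I$th coordinate is a combination of the cofactors of $G_I$, whose coefficients are, up to sign, the entries of $\Delta$ in the rows $I$. Lemma 1(d) gives $\Delta=0$. Proposition 1 now gives the upper bound. ∎

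## 4. Sharpness Analysis

### 4.1. Hiding an Objective

We first show that a population using all $p$ objectives can match, to a very high order, the moments of a population using only $p-1$. By convex duality this is a question about nonnegative polynomials.

The polynomial $|F'|^2$ is nonnegative, vanishes on $Z$ and has degree at most $2(p-1)r$. A polynomial that is nonnegative only on $E$ need not be a sum of squares, so a lower degree is conceivable. The next result rules this out.

**Proposition 3.** *Let $3\le p\le n\le2p-3$, and take a generic instance. If a real polynomial $P$ of degree less than $2(p-1)r$ is nonnegative on $E$ and vanishes on $Z$, then it vanishes on $E$.*

*Proof.* Put $s=n-p+1$. Let $\mathrm{Gr}$ be the Grassmannian of $(p-1)$-dimensional subspaces of $\mathbb C^n$. Write $\mathcal U$ for its tautological bundle, $\mathcal Q$ for the quotient bundle of rank $s$, and $\mathcal O(1)=\det\mathcal U^*$. On $\mathbb P^n\times\mathrm{Gr}$, write $\mathcal O(a,b)=\mathcal O(a)\boxtimes\mathcal O(b)$.

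*Step 1: a smooth model of $V$.* Let

$$Y=\{(\tilde x,U)\in\mathbb P^n\times\mathrm{Gr}:\ \text{all columns of }\tilde G(\tilde x)\text{ lie in }U\}.$$

This is the zero locus of a section of the bundle $\mathcal E=(\mathcal O(r)\boxtimes\mathcal Q)^{\oplus p}$. As the instance varies, these sections generate $\mathcal E$ at every point, by (A1) in the Appendix. By Bertini's theorem, $Y$ is generically smooth of pure dimension $n+(p-1)s-ps=p-1$.

The projection $Y\to V$ is an isomorphism over the points of rank $p-1$. Over a point of rank $p-1-k$, the fiber is a Grassmannian of dimension $ks$. By Lemma 1(a), the part of $Y$ over all such points has dimension at most

$$n-(k+1)(s+k)+ks=p-1-k(k+1).$$

So the projection is an isomorphism outside a subset of codimension at least two in $Y$. In particular, $Y$ is irreducible.

On $Y$, the $p-1$ columns of $\tilde G'$ lie in $U$. Their wedge product is a section $\omega$ of $\mathcal O((p-1)r,-1)$. Its zero set is a divisor that agrees with $V'$ outside the subset of codimension two. This zero set is therefore irreducible.

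*Step 2: $P$ is divisible by $\omega^2$.* By Lemma 1(b), we can choose $w^*$ in the relative interior of $\mathscr W'$ at which $G(S(w^*),\theta^0)$ has rank $p-1$ and $S$ is an immersion. The holomorphic extension of $S$ then makes the weights local coordinates on $Y$. From $\sum_lw_lg_l=0$ we obtain

$$F'(S(w))=(1-w_2/w_1)\;g_2\wedge\dots\wedge g_p ,$$

and the last factor is nonzero near $w^*$. Thus $\omega$ is locally a unit times $w_1-w_2$.

The real analytic function $P\circ S$ is nonnegative near $w^*$ and vanishes where $w_1=w_2$. It is therefore divisible by $(w_1-w_2)^2$.

Let $\tilde P$ be the homogenization of $P$ to degree $2(p-1)r-1$. The quotient $\tilde P/\omega^2$ can have poles only along the irreducible zero set of $\omega$, and it is holomorphic near one point of that set. Since $Y$ is smooth, the quotient has no poles. It is a global section of $\mathcal O(-1,2)$ on $Y$.

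*Step 3: every such section is zero.* The Koszul complex $\Lambda^\bullet\mathcal E^*$ resolves $\mathcal O_Y$. It thus suffices to prove that, for every $i\ge0$,

$$H^i\Big(\mathbb P^n\times\mathrm{Gr},\ \mathcal O(-1-ir)\boxtimes\big(\Lambda^i(\mathcal Q^*\otimes\mathbb C^p)\otimes\mathcal O(2)\big)\Big)=0.\tag{7}$$

The first factor has negative degree, so it can have cohomology only in degree $n$.

By the Cauchy formula, the second factor is a direct sum of bundles $\mathbb S_\lambda\mathcal Q^*\otimes\mathcal O(2)$. Here $\mathbb S_\lambda$ is a Schur functor, and $\lambda$ is a partition of $i$ with at most $s$ parts and with $\lambda_1\le p$. To such a bundle attach the sequence

$$\beta=(\underbrace{2,\dots,2}_{p-1},\lambda_1,\dots,\lambda_s).$$

We use two cases of Bott's theorem (Bott 1957; Weyman 2003, Section 4.1):

- If two of the numbers $\beta_j-j$ coincide, the bundle has no cohomology.
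- If $\beta$ is nonincreasing, the bundle has cohomology only in degree zero.

The first $p-1$ numbers $\beta_j-j$ are $1,0,\dots,3-p$. If $3\le\lambda_1\le p$, then $\beta_p-p=\lambda_1-p$ repeats one of them, and the first case applies. Otherwise $\lambda_1\le2$, the second case applies, and $i\le2s$.

By the Künneth formula, (7) can fail only if $i=n$ and $i\le2s=2n-2p+2$. This would require $n\ge2p-2$, which is excluded. Hence $\tilde P=0$ on $Y$, and $P=0$ on $E$. ∎

**Corollary 1.** *Under the conditions of Proposition 3, let $\nu'$ be the law of $S(w)$ for $w$ uniform on $\mathscr W'$. There is an analytic preference density $\rho_0$ on $\mathscr W$ under which $S(w)$ has the same moments as $\nu'$ up to order $2(p-1)r-1$.*

*Proof.* We use the standard maximum entropy argument (see Csiszár 1975). On the finite-dimensional space $\mathcal P_{2(p-1)r-1}|_E$, consider the convex function

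$$\Phi(P)=\int e^{P(S(w))}dw-\int P\,d\nu'.$$

Let $P$ be a nonzero element of this space. If $P$ is positive somewhere on $E$, then $\Phi(tP)$ grows exponentially as $t\to\infty$. Otherwise, Proposition 3 applied to $-P$ shows that $P$ is negative somewhere on $Z$. Then $\int P\,d\nu'<0$, and again $\Phi(tP)\to\infty$.

Thus $\Phi$ has a minimizer $P^*$. The first-order condition says that $\rho_0=e^{P^*\circ S}$ has the required moments, including total mass one. ∎

### 4.2. Instances with the Largest Exponent

**Theorem 2 (the upper bound is attained).**

*(a) If $p=2$ and $r=1$, a generic instance has exponent $3$ at every preference density.*

*(b) If $3\le p\le n\le2p-3$, every generic instance has an analytic preference density at which the exponent equals $(2p-1)r$.*

*(c) For all $n\ge p\ge3$ and $r\ge1$, there is an instance, with $X$ a ball, that is locally identifiable and bijective and has exponent $(2p-1)r$ at some analytic preference density.*

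*In each case the lower bound holds even if $\theta$ is known to lie on a suitable line through $\theta^0$.*

*Proof.* The upper bounds in (a) and (b) follow from Theorem 1.

(a) Choose $v\ne0$ with $v\wedge\int g_2\,d\nu_0=0$, and put $\Delta=(v,0)$. Then
$$F(x,\theta^t)=F(x,\theta^0)-t\,v\wedge g_2$$
has integral zero under $\nu_0$. So (5) holds with $m=2r=2$, and Proposition 2 applies.

(b) Take $\rho_0$ from Corollary 1. Take any $v\ne0$ and put $\Delta=(v,-v,0,\dots,0)$. Expanding the wedge product gives

$$F(x,\theta^t)=F(x,\theta^0)-t\,v\wedge F'(x).$$

Let $m=(2p-1)r-1$ and $|\alpha|\le m-pr$. Then $F'(x)x^\alpha$ has degree at most $2(p-1)r-1$ and vanishes on $Z$. Consequently,
$$\int F'x^\alpha\,d\nu_0=\int F'x^\alpha\,d\nu'=0 .$$
Together with (1), this proves (5), and Proposition 2 applies.

(c) First let $n=p$, which is within the range of (b). Let $X$ be the ball of radius $2$. For $h_l=|x|^2/2$ and $\theta^0_l=e_l$, Assumption 1 holds and $G$ has rank at least $p-1$ on $X$. Both properties survive a small generic perturbation in degree at most $r+1$.

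For the perturbed instance, $w$ spans the kernel of $G(S(w),\theta^0)$. So $S(w)$ determines $w$, which is bijectivity. Part (b) and Proposition 1 give the other claims.

For $n>p$, append variables $z\in\mathbb R^{n-p}$, add $|z|^2/2$ to each $h_l$, and append zero rows to $\theta^0$. Efficient decisions have $z=0$, so bijectivity persists. Along the line used in (b), the new coordinates of the observations are pure noise, so the lower bound persists.

For the upper bound and identifiability, we check nondegeneracy. Suppose that $D(\cdot)\Delta=0$ on $E$. The coordinate $I=[p]$ forces the first $p$ rows of $\Delta$ to vanish, as before. For $i>p$, consider the coordinate $I=[p-1]\cup\{i\}$. On $E$ it is a combination of $p$ cofactors of the original matrix, with coefficients $\pm\Delta_{il}$. Parts (c) and (d) of Lemma 1, applied to the original instance, force row $i$ to vanish. ∎

### 4.3. Instances with the Smallest Exponent

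If there are many decision variables, the equations $\mathbb E F_I=0$ are numerous enough to determine $\theta$ locally for most populations.

**Theorem 3 (the lower bound is attained).** *Let $p\ge5$ and $n\ge2p$, or let $p\in\{3,4\}$ and $n\ge4p$. For a generic instance, the exponent equals $pr$ on a set of preference densities that is open and dense in the uniform norm.*

*Proof.* By Theorem 1 and Proposition 1, it suffices to show that $D_\rho$ is injective on an open dense set of densities. Openness is clear.

For a linear functional $L$ on $\mathcal P_{(p-1)r}$, let $D_L$ be the matrix obtained by applying $L$ to the entries of $D(\cdot)$. Suppose that some $D_L$ is injective. By Lemma 1(c), there is a continuous function $\rho^*$ with $L(P)=\int P(S(w))\rho^*dw$ for all $P\in\mathcal P_{(p-1)r}$. For any preference density $\rho$, the map $D_{\rho+t\rho^*}=D_\rho+tD_L$ is injective for all but finitely many $t$. Taking $t$ small and normalizing proves density.

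For fixed $L$, the minors of $D_L$ are polynomials in the coefficients of the instance. So we need only one choice of $L$ and of coefficients that makes $D_L$ injective. This choice need not satisfy Assumption 1.

Choose sets $A,B,A',B'$ of $p$ coordinates each. If $p\le4$, take them pairwise disjoint. If $p\ge5$, take $A$ and $B$ disjoint, with $A'=B$ and $B'=A$. Color each set bijectively with the colors $1,\dots,p$, read modulo $p$. Set $\theta^0=0$ and

$$h_l=\tfrac12\sum_{i\text{ of color }l}x_i^2 .$$

Let $T_l$ consist of the elements of $A$ whose color is neither $l$ nor $l+1$, together with the element of $B$ of color $l+1$. Define $T_l'$ in the same way from $A'$ and $B'$. These $2p$ sets have three properties:

- Each of $T_l$ and $T'_l$ contains every color except $l$ exactly once.
- The sets $T_l$ and $T'_l$ are disjoint.
- Any two distinct sets share at most $p-3$ elements. For $T_l$ and $T_j$, at least three colors are excluded, and likewise for $T'_l$ and $T'_j$. The sets $T_l$ and $T'_j$ share at most two elements if $p\ge5$, and none if $p\le4$.

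Let $L(P)$ be the sum of the coefficients in $P$ of the monomials $\prod_{i\in T}x_i$, over these $2p$ sets $T$. Write $e_T$ for the wedge product of the coordinate vectors indexed by $T$. Then

$$D_L\Delta=\sum_{l\in[p]}\big(\pm\Delta_l\wedge e_{T_l}\pm\Delta_l\wedge e_{T'_l}\big).$$

Given $i$ and $l$, choose $T\in\{T_l,T'_l\}$ with $i\notin T$. By the third property, $T\cup\{i\}$ contains none of the other sets. The corresponding coordinate of $D_L\Delta$ is therefore $\pm\Delta_{il}$. Hence $D_L$ is injective. ∎

### 4.4. Testing Whether an Objective Is Needed

Suppose now that $\theta=\theta^0$ is known. For $\kappa>0$, consider the hypotheses

$$H_0:\ w_1=w_2\text{ almost surely},\qquad H_1:\ w\text{ has a density }\rho\ge\kappa\text{ on }\mathscr W .$$

Under $H_0$, every decision is efficient for the $p-1$ objectives $f_1+f_2,f_3,\dots,f_p$.

**Theorem 4.** *Let $3\le p\le n\le2p-3$, take a generic instance, and let $\kappa$ be sufficiently small. For $\sigma\ge1$, the smallest $N$ that admits a test whose two worst-case error probabilities sum to at most $1/2$ is of order $\sigma^{4(p-1)r}$.*

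*Proof.* Take $\kappa\le\min\rho_0$, with $\rho_0$ from Corollary 1. That corollary and Lemma 2 give one distribution under each hypothesis, with divergence at most $C\sigma^{-4(p-1)r}$ per observation. If $N\le c\sigma^{4(p-1)r}$, the total variation distance between the samples is at most $1/4$. The error probabilities of any test then sum to at least $3/4$.

Conversely, consider the statistic $\hat L(|F'|^2)$ defined by (4). Its variance is at most $C\sigma^{4(p-1)r}/N$. Its mean is zero under $H_0$. Under $H_1$, its mean is at least $\kappa\int|F'(S(w))|^2dw$, which is positive by Step 2 of Proposition 3. Thresholding at half this value and applying Chebyshev's inequality completes the proof. ∎

## 5. Conclusions

For generic polynomial objectives with unknown linear terms and inactive constraints, local parameter recovery survives Gaussian noise of known level. Its cost, however, is a power of the noise level that grows linearly with the number of objectives. Two generic quadratic objectives in at least three variables need order $\sigma^6$ observations. For $p\ge3$ quadratics, the order lies between $\sigma^{2p}$ and $\sigma^{4p-2}$, and both ends occur. Identifiability and bijectivity do not remove this cost.

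Our constants depend on the instance and the preference density, and our upper bounds do not cover active constraints. We have not determined the worst-case exponent of a generic instance with $p\ge3$ and $n\ge2p-2$, or the smallest $n$ for which Theorem 3 holds. For $p=2$ and $r\ge2$, our proofs place the exponent between $2r+1$ and $3r$.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

Allow complex coefficients for the moment. We first claim that

$$\text{for each }(x_0,x)\ne0,\text{ the linear map }(h,\theta^0)\mapsto\tilde G(x_0,x)\in\mathbb C^{n\times p}\text{ is onto.}\tag{A1}$$

If $x_0\ne0$, it suffices to vary $\theta^0$. If $x_0=0$, choose a linear form $\ell$ with $\ell(x)=1$. For any linear form $u$, the homogeneous polynomial $u\ell^r-\frac r{r+1}u(x)\ell^{r+1}$ has differential $u$ at $x$. This proves (A1).

By (A1) and generic smoothness, the map $\tilde G:\mathbb C^{n+1}\setminus\{0\}\to\mathbb C^{n\times p}$ is generically transversal to any fixed finite family of smooth locally closed subvarieties. We impose this for the following strata:

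- the rank strata of $G$, of $G'$ and of each $G_I$;
- the rank strata inside the subspace of matrices whose last column is zero.

The exceptional complex coefficients lie in a proper algebraic subset, so the real ones do too.

(a) The first assertion is transversality. For irreducibility, consider $\tilde G$ or $\tilde G'$, with $k\ge2$ columns. Let $\mathcal A$ be the quotient of $\mathbb C[x_0,\dots,x_n]$ by the ideal of maximal minors.

By transversality, this ideal has height $n-k+1$. The theorem of Eagon and Northcott (1962) states that the quotient by an ideal of maximal minors of this height is Cohen–Macaulay. Here it has dimension $k$.

Again by transversality, $\operatorname{Spec}\mathcal A$ is smooth at the points of rank $k-1$. The remaining points, including the origin, form a set of dimension at most $\max\{0,2k-n-3\}\le k-2$. By Serre's criterion, $\mathcal A$ is normal. Its spectrum is a cone and hence connected, so $\mathcal A$ is a domain. Thus the maximal minors generate a prime ideal, which defines an irreducible projective variety of dimension $k-1$.

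(b) The matrices with last column zero and rank at most $p-2$ have codimension $n+(n-p+2)>n+1$. By transversality, $\tilde G$ avoids them. Since $g_p=0$ at $S(e_p)$, the rank there is $p-1$. It remains $p-1$ at $S(w)$ for nearby $w$.

Differentiating $G(S(w),\theta^0)w=0$ in a direction $\dot w$ with $\mathbf 1^T\dot w=0$ gives

$$\Big(\sum_lw_l\nabla^2h_l\Big)\dot S=-G\dot w .$$

The kernel of $G$ is spanned by $w$, and $\mathbf 1^Tw=1$. So $\dot S=0$ forces $\dot w=0$.

(c) By (b), $E$ contains a real manifold of dimension $p-1$. The real points of a proper subvariety of $V$ have dimension at most $p-2$, so $E$ is Zariski dense in $V$.

If $P\in\mathcal P_m$ vanishes on $E$, its homogenization to degree $m$ therefore vanishes on $V$. It lies in the prime ideal found in (a), whose generators have degree $pr$. Setting $x_0=1$ and taking real parts proves the claim.

(d) The $(p-1)$-minors of $\tilde G_I$ generate an ideal of height $4$. Indeed, their zero set has codimension $4$ away from the origin by transversality, and $n+1\ge4$.

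For a square matrix whose submaximal minors generate an ideal of grade $4$, the complex of Gulliksen and Negård (1972) is exact (see Bruns and Vetter 1988, Section 2). In particular, the relations among these $p^2$ minors are generated by relations whose coefficients are linear in the matrix entries. Our entries are homogeneous of positive degree, so there is no nonzero relation with constant coefficients. ∎

### A.2. Proof of Lemma 2

Translate so that $b=0$. Both measures are then supported in the ball of radius $B$. Let $\varphi$ be the density of $\gamma_\sigma$, and let $q$ and $q'$ be the densities of $\nu*\gamma_\sigma$ and $\nu'*\gamma_\sigma$. Jensen's inequality gives

$$q(y)=\varphi(y)\int e^{(\langle x,y\rangle-|x|^2/2)/\sigma^2}d\nu(x)\ge e^{-B^2/2}\varphi(y).$$

With $\tau=\nu'-\nu$, a Gaussian integration gives

$$\int\frac{(q'-q)^2}{\varphi}\,dy=\iint e^{\langle x,x'\rangle/\sigma^2}d\tau(x)\,d\tau(x')=\sum_{k>m}\frac{|\int x^{\otimes k}d\tau|^2}{k!\,\sigma^{2k}}\le e^{4B^2}\eta^2\sigma^{-2m-2}.$$

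Combining the two displays proves the lemma. ∎
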